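# Exact Teacher Recovery for an SGD Family via Loss-Proportional Noise Insertion

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds based on Gaussian approximation describe stochastic gradient descent (SGD) around a given minimum. They do not say whether an over-parameterized model reaches a good one. We show that inserted noise can force it to. We study mini-batch SGD on a sphere, with bounded isotropic noise whose variance is proportional to the mini-batch loss. The model is real analytic, the inputs have a density, and the labels are noiseless outputs of a teacher. In an explicit window of noise levels, the population loss tends to zero almost surely from every non-interpolating initial point.

For two-layer tanh networks of width $H$, a teacher of width $k$ and input dimension $d$, this holds with a small constant step and $O(kd+H)$ samples. For models of degree at most $m$ in the input, including deep polynomial networks, it holds with polynomially decaying steps and $m(2\lambda+2)$ samples. Here $\lambda$ is the learning coefficient of the teacher, whose parameter set is assumed to have codimension at least two. For $m=1$ this sample size is sharp for the algorithm up to an additive 2, whenever an overfitting interpolator exists. We give no bound on the running time.

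**Keywords:** stochastic gradient descent, generalization, noise insertion, Gaussian approximation, learning coefficient

## 1 Introduction

An over-parameterized model usually has many interpolators, and the training loss cannot tell them apart. Yang, Chen and Mo [1] approximate the law of SGD near a minimum by a Gaussian, even when the gradient noise is not Gaussian. They deduce generalization bounds, treat degenerate Hessians, and compute how additive and multiplicative noise insertion change the limiting covariance. Their analysis takes the minimum as given. This leaves the global question: can noise insertion make SGD choose an interpolator that generalizes?

We answer it by combining two subjects of [1], multiplicative noise and degeneracy. Suppose the inserted noise is isotropic and proportional to the residual, with inverse strength $\kappa$. Near a regular set of interpolators of codimension $r$, the distance to the set behaves like a time-changed Bessel process of dimension $r-\kappa$. The set therefore attracts SGD if $r<\kappa+2$ and repels it if $r>\kappa+2$. Fitting $n$ labels by coincidence imposes a number of constraints that grows with $n$, while agreeing with the teacher imposes a bounded number. For $\kappa$ between the two, only the teacher attracts.

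Our contributions are as follows. All concern analytic models on a sphere with noiseless teacher labels (Assumption 1), and sufficiently small steps.

- We prove this rank criterion for the discrete algorithm, for every bounded isotropic noise law and every batch size (Proposition 1).
- We deduce that constant-step SGD almost surely recovers a two-layer tanh teacher from $O(kd+H)$ samples, although the student has about $Hd$ parameters (Theorem 3).
- For polynomially decaying steps, we construct a Gaussian approximation that is valid on the whole time axis and near arbitrarily singular minima (Lemma 4).
- With these steps, recovery holds for $2\lambda\le\kappa\le n/m-2$, where $m$ bounds the order of vanishing of the residual in the input. For models affine in the input, the upper endpoint is exact whenever an overfitting interpolator exists, and the lower endpoint is exact up to 2 (Theorem 6).

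## 2 Related Work

**Bounds for noisy training.** Iteration-independent bounds are known for Langevin dynamics at a fixed temperature [2, 3]. They control the gap between training and test error. They do not give zero test error at a finite sample size.

**Loss-proportional noise.** The closest work on the dynamics is by Wojtowytsch [4] and Mori et al. [5]. They study the Euclidean form of the diffusion (3) below, whose invariant density is a power of the loss. Wojtowytsch identifies a noise threshold in terms of the codimension of a smooth manifold of minimizers. He also proves convergence of the training loss in discrete time under a Łojasiewicz condition. Sander et al. [6] insert vanishing noise of this type in diagonal linear networks. Selection of minima by stochastic stability appears in [7, 8]. Label noise yields recovery in sparse regression and matrix sensing [9–11], by arguments specific to those models.

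**Volume and singular learning.** Watanabe's learning coefficient governs Bayesian generalization [12]. It is often applied to SGD through an assumed correspondence with Bayesian sampling, as in [13]. Buzaglo et al. [14] show that random quantized interpolators generalize when the teacher is narrow. Yoshida et al. [15] obtain zero error for random interpolators once $n$ exceeds the codimension of the teacher set. These two results concern sampling, which can differ from gradient training [16]. To our knowledge, almost sure exact recovery by a gradient method, at a sample size set by the learning coefficient, is new.

**Techniques.** We use the power Lyapunov functions of Khasminskii [17], coupling with a feedback drift as in [18], and the central limit theorem of Zhai [19].

## 3 Preliminaries

The parameter space is the sphere $\Theta=\{\theta\in\mathbb R^{p+1}:\|\theta\|=R\}$, with $p\ge2$. A network with $p$ weights reads the first $p$ coordinates, so its weights range over a ball. The symbols $\nabla$, $\Delta$ and $d\theta$ refer to $\Theta$, and $P_\theta$ is the projection onto the tangent space.

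**Assumption 1.** The model $f:\Theta\times\mathbb R^d\to\mathbb R$ is real analytic. The inputs $x_1,\dots,x_n$ are i.i.d. with a bounded, compactly supported density. The labels are $f(\theta^*,x_i)$ for a fixed $\theta^*$. The *teacher set* $Z_*=\{\theta:f(\theta,\cdot)\equiv f(\theta^*,\cdot)\}$ has dimension at most $p-2$.

The last condition holds for every network with an affine output layer and a nonconstant teacher. Indeed, at any teacher weight the derivatives in the output layer span the two independent functions $1$ and $f(\theta^*,\cdot)$.

Put $e(\theta,x)=f(\theta,x)-f(\theta^*,x)$ and $F(\theta)=n^{-1/2}(e(\theta,x_i))_{i\le n}$. The population, training and mini-batch losses are
$$L=\tfrac12\mathbb E_x\,e(\cdot,x)^2,\qquad L_S=\tfrac12\|F\|^2,\qquad L_B=\frac1{2|B|}\sum_{i\in B}e(\cdot,x_i)^2 .$$
By analyticity, $Z_*=\{L=0\}$. Let $Z_S=\{L_S=0\}$ and $\Omega=\Theta\setminus Z_S$. An interpolator $z\in Z_S$ is *spurious* if $z\notin Z_*$. Its *rank* $r(z)$ is the rank of $DF(z)$, which equals that of the Hessian of $L_S$. It is *regular* if $Z_S$ is a submanifold of codimension $r(z)$ near $z$.

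**Definition (the SGD family).** Let $B_t$ be independent uniform mini-batches of a fixed size. Let $\xi_t\in\mathbb R^{p+1}$ be i.i.d. and independent of the batches, with mean zero, identity covariance and $\|\xi_t\|\le K$. For $\kappa>0$, set
$$v_t=-\alpha_t\nabla L_{B_t}(\theta_t)+2\sqrt{\alpha_tL_{B_t}(\theta_t)/\kappa}\;P_{\theta_t}\xi_t,\qquad \theta_{t+1}=R\,\frac{\theta_t+v_t}{\|\theta_t+v_t\|}.\tag{1}$$

The value $\kappa=\infty$ gives plain SGD on the sphere. The multiplicative insertion of [1] weights each noise coordinate by the corresponding gradient coordinate. In (1) the noise is weighted by the size of the residual alone, and our results concern this version only.

Let $G>0$ bound $\|\nabla f\|$ over $\Theta$ and the support of the inputs. Write $\mathbb E_t$ for expectation given the past. Since $L_B\le nL_S$ and $\|\nabla L_B\|\le G\sqrt{2L_B}$, for $\alpha_t\le1$ we have
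$$\|\theta_{t+1}-\theta_t\|\le\|v_t\|\le C_0\sqrt{\alpha_tL_S(\theta_t)},\qquad \|\mathbb E_t\theta_{t+1}-\theta_t\|\le C_0\alpha_t\sqrt{L_S(\theta_t)}.\tag{2}$$

Throughout, Assumption 1 holds, $\theta_0\in\Omega$, and the steps are deterministic with $\sum\alpha_t=\infty$ and $\alpha_t\le\alpha_0$. The constants $C_0$ and $\alpha_0>0$ depend only on $n,\kappa,K,G,R$. We take $\alpha_0$ so small that no step halves $\|F\|$. Hence $\theta_t\in\Omega$ for all $t$.

## 4 Selection by the Rank of the Hessian

**Proposition 1.** *Fix any sample.*

1. *Almost surely, if $L_S(\theta_t)\to0$, then every limit point of $(\theta_t)$ has rank at most $\kappa+2$.*
2. *Let $z$ be a regular interpolator with $r(z)<\kappa+2$, and let $U$ be a neighborhood of $z$. If $\theta_0$ is close enough to $z$, then with probability at least $1/3$ the iterates converge to an interpolator in $U$. This also holds for $\kappa=\infty$.*
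3. *If such a $z$ exists, $\kappa<\infty$, the step is constant and $\Omega$ is connected, then $L_S(\theta_t)\to0$ almost surely for every $\theta_0\in\Omega$.*

To apply this we must show that spurious interpolators have large rank. We use a standard dimension count, as in Sontag [20].

**Lemma 2.** *Let $M$ be a second countable analytic manifold of dimension less than $n$. Let $g:M\times\mathbb R^d\to\mathbb R$ be analytic, with $g(z,\cdot)\not\equiv0$ for every $z$. For almost every sample, no $z$ satisfies $g(z,x_i)=0$ for all $i\le n$.*

Consider the network
$$f=c_0+\sum_{j=1}^Hc_j\tanh\ell_j(x),$$
where the $c_j$ and the affine forms $\ell_j$ are all trained. It has $p=H(d+2)+1$ weights. Call units *distinct* if their forms are nonconstant and pairwise different up to sign.

**Theorem 3.** *Let the teacher consist of $k$ distinct units with nonzero outer weights, where $1\le k\le H$, and let its weight vector have norm less than $R$. Let the step be a constant $\alpha\le\alpha_0$, and suppose that*
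$$k(d+1)+H\le\kappa\le n/2-d-4 .$$
*For almost every sample the following hold.*

1. *For every $\theta_0\in\Omega$, almost surely $L(\theta_t)\to0$.*
2. *If $\lfloor(H-k)/2\rfloor(d+2)>n$, spurious interpolators exist. Plain SGD with a small step converges to one with probability at least $1/3$ from a nonempty open set of initial points.*

For $H=kd$, the theorem needs $O(kd)$ samples while $p$ is of order $kd^2$. This sample size is within a constant factor of the number of parameters of the teacher.

## 5 Degenerate Minima and Gaussian Approximation

In deep models the teacher set need not have a regular point, and a spurious interpolator may have small rank. We therefore replace the rank by the *learning coefficient* [12],
$$\lambda=\sup\Big\{s>0:\int_\Theta L^{-s}\,d\theta<\infty\Big\}.$$
We compare (1) with the diffusion $X$ on $\Theta$ whose generator is
$$\frac{2L_S}{\kappa}\Delta-\nabla L_S\cdot\nabla=\frac2\kappa L_S^{1+\kappa/2}\operatorname{div}\big(L_S^{-\kappa/2}\nabla\,\cdot\,\big).\tag{3}$$
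Started in $\Omega$, it stays there, because $\log L_S(X)$ has bounded drift and bounded diffusion coefficient.

**Lemma 4.** *Fix any sample, and let $\alpha_t=\alpha(t+1)^{-a}$ with $2/3<a\le1$. For every $\epsilon>0$ there is a time $t_*$ with the following property. Given $\theta_{t_*}$, the later iterates can be coupled with a process $\tilde X$ such that:*

1. *The path law of $\tilde X$ is within $\epsilon$ in total variation of that of $X$ started at $\theta_{t_*}$.*
2. *With probability at least $1-\epsilon$, $(\theta_t)$ and $\tilde X$ have the same set of limit points.*

**Assumption 2.** For $\theta\notin Z_*$, every zero of $e(\theta,\cdot)$ has order at most $m$.

This holds whenever $f$ is a polynomial of degree at most $m$ in $x$, however it depends on $\theta$.

**Proposition 5.** *Let Assumption 2 hold and let $\kappa\le n/m-2$. For almost every sample, $\Omega$ is connected and the following hold.*

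1. *If $X$ is transient, then from every starting point in $\Omega$ its limit points almost surely lie in $Z_*$.*
2. *If $\kappa\ge2\lambda$, then $X$ is transient.*
3. *If $f$ is a polynomial of degree at most $m$ in $x$ and $\kappa<2\lambda-2$, then $X$ is recurrent.*

**Theorem 6.** *Let Assumptions 1 and 2 hold, and let $\alpha_t=\alpha(t+1)^{-a}$ with $\alpha\le\alpha_0$ and $2/3<a\le1$. For almost every sample the following hold.*

1. *If $\kappa\le n/m-2$, then for every $\theta_0\in\Omega$, almost surely $L_S(\theta_t)\to0$ implies $L(\theta_t)\to0$.*
2. *If $2\lambda\le\kappa\le n/m-2$, then for every $\theta_0\in\Omega$, almost surely $L(\theta_t)\to0$.*
3. *Suppose $f$ is a polynomial of degree at most $m$ in $x$, $\kappa\le n/m-2$ and $\kappa<2\lambda-2$. Then almost surely every point of $\Theta$ is a limit point of $(\theta_t)$.*
4. *Suppose $m=1$, $\kappa>n-2$ and a spurious interpolator exists. Then from a nonempty open set of initial points, the iterates converge to a spurious interpolator with probability at least $1/3$.*

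The choice $\kappa=n/m-2$ uses no knowledge of the teacher, and it succeeds whenever $n\ge m(2\lambda+2)$. Conversely, suppose the model is affine in $x$, as in matrix or tensor sensing, and a spurious interpolator exists. If $n<2\lambda$, parts (3) and (4) show that no $\kappa$ gives almost sure recovery from all of $\Omega$.

**Corollary 7.** *Consider a fully connected network with $D$ hidden layers of widths $H_1,\dots,H_D$, a polynomial activation of degree $\nu$, and an affine output layer. Put $H_0=d$ and $m=\nu^D$. Let the teacher be nonconstant, with parameters in the open ball of radius $R$. Use the steps of Theorem 6 and $\kappa=n/m-2$. In each case below, for almost every sample and every $\theta_0\in\Omega$, almost surely $L(\theta_t)\to0$.*

1. *The teacher is a subnetwork with $k_l$ units in layer $l$, where $k_{D+1}=1$, and*
$$n\ge m\Big(2+\sum_{l=1}^{D+1}k_l(H_{l-1}+1)\Big).$$
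2. *Each weight is parameterized as the $N$-th power of a coordinate, with $N\ge p$ odd. The teacher has $s$ nonzero weights, and $n\ge m(s+3)$.*

The first sample size is linear in the widths of the student, and the second does not depend on them.

## 6 Conclusion

For analytic models with noiseless teacher labels, loss-proportional noise in the stated windows removes every spurious interpolator as a possible limit of SGD and makes the population loss vanish. The results are asymptotic in time and do not imply efficient learning. We do not know whether Theorem 6 holds with a constant step. ReLU activations and coordinatewise multiplicative noise are not covered.

## Appendix A. Proofs

Constants $c,C>0$ may change from line to line.

### Proof of Proposition 1

*Proof.* Fix $z\in Z_S$. Put $A=DF(z)$ and $r=r(z)$, and let $\Pi$ be the orthogonal projection onto the range of $A$. Let $T$ equal $(AA^\top)^{-1/2}$ on that range and $G^{-1}I$ on its orthogonal complement. Set $Y=TF$. Then
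$$TAA^\top T=T^2AA^\top=\Pi,\qquad \|F\|/G\le\|Y\|\le\|T\|\,\|F\|.$$

Consider one step of size $\alpha$ from $\theta\in\Omega$, and let $w$ be the increment of $Y$. Below, $o(\cdot)$ refers to $\theta\to z$, uniformly in $\alpha$. The constants in $O(\cdot)$ depend only on $n,\kappa,K,G,R$.

The vector $w$ differs from $T\,DF(\theta)v$ by at most $C_z\|v\|^2$. So near $z$ we have $\|w\|\le2\|v\|=O(\sqrt\alpha)\|Y\|$. Since $\nabla L_S=DF^\top F$,
$$\langle Y,\mathbb Ew\rangle=-\alpha\|\Pi F\|^2+o(\alpha L_S),\qquad \mathbb E\,ww^\top=\frac{4\alpha L_S}{\kappa}\Pi+O(\alpha^2L_S)+o(\alpha L_S).$$
For $|\eta|\le1$, Taylor's formula now gives
$$\mathbb E\|Y+w\|^\eta-\|Y\|^\eta=\eta\,\alpha L_S\|Y\|^{\eta-2}\,\big(Q+O(\sqrt\alpha)+o(1)\big),\tag{4}$$
where
$$Q=-2\frac{\|\Pi F\|^2}{\|F\|^2}+\frac2\kappa\Big(r-(2-\eta)\frac{\|\Pi Y\|^2}{\|Y\|^2}\Big)\ \ge\ \frac2\kappa(r-\kappa-2+\eta).\tag{5}$$

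Let $\gamma\in(0,1]$ be the distance from $\kappa$ to the nearest integer other than $\kappa$. Choose $\alpha_0$ so that the $O(\sqrt\alpha)$ term is at most $\gamma/(4\kappa)$ in absolute value. Note that $L_S/\|Y\|^2$ is bounded below by a positive constant.

(1): Suppose $r>\kappa+2$, so that $r\ge\kappa+2+\gamma$. Apply (4) with $\eta=-\gamma/2$ and with $\eta=1$. On a small ball $U$ around $z$,
$$\mathbb E_t\|Y_{t+1}\|^{-\gamma/2}\le(1-c\alpha_t)\|Y_t\|^{-\gamma/2},\qquad \mathbb E_t\|Y_{t+1}\|\ge(1+c\alpha_t)\|Y_t\|.$$
Let $U'$ be the ball of half the radius. Start at any time from a point of $U'\cap\Omega$ with $\|Y\|<\rho$. Let $\tau$ be the first time that $\|Y\|\ge\rho$ or the iterate leaves $U$.

The first inequality and $\sum\alpha_t=\infty$ give $\tau<\infty$ almost surely. The second inequality and $\|Y_\tau\|\le2\rho$ give
$$\mathbb E\sum_{t<\tau}\alpha_t\|Y_t\|\le C\rho,\qquad\text{hence}\qquad\mathbb E\sum_{t<\tau}\alpha_t\|Y_t\|^2\le C\rho^2.$$
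By (2) and Doob's inequality, the expected maximal displacement up to time $\tau$ is at most $C\rho$. For small $\rho$, the probability of leaving $U$ by time $\tau$ is thus at most $1/2$.

Consequently there is $\epsilon_z>0$ such that, from every visit to $U'$, the loss reaches $\epsilon_z$ with conditional probability at least $1/2$. By Lévy's zero–one law, infinitely many visits to $U'$ almost surely force $\limsup L_S(\theta_t)\ge\epsilon_z$. Countably many such balls cover all interpolators of rank greater than $\kappa+2$. This proves (1).

(2): Suppose $z$ is regular. Expanding $F$ at the point of $Z_S$ nearest to $\theta$ shows that $\|F\|\asymp\operatorname{dist}(\theta,Z_S)$ and $\|(I-\Pi)F\|=o(\|F\|)$. So (5) is an equality up to $o(1)$. Take $\eta=\gamma/2$ and shrink $U$ to a small closed ball. Then (4) gives
$$\mathbb E_t\|Y_{t+1}\|^\eta\le e^{-c\alpha_t}\|Y_t\|^\eta\quad\text{on }U.$$
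For $\kappa=\infty$ we have $Q=-2+o(1)$, and the same holds with $\eta=1/2$.

Put $s_t=\sum_{i<t}\alpha_i$. Let $\tau$ be the first time that $e^{cs_t}\|Y_t\|^\eta>2\|Y_0\|^\eta$ or $\theta_t\notin U$. By the maximal inequality, stopping for the first reason has probability at most $1/2$.

Before $\tau$ we have $\|Y_t\|\le C\|Y_0\|e^{-cs_t/\eta}$. By (2), the stopped iterates have total drift at most $C\|Y_0\|$ and total conditional variance at most $C\|Y_0\|^2$. They therefore converge. If $\theta_0$ is close to $z$, they leave $U$ with probability at most $1/6$. On $\{\tau=\infty\}$ their limit lies in $Z_S\cap U$.

(3): For $y\in\Omega$, let $D_y$ be the open ball around $y$ of radius $\rho_y=\sqrt{L_S(y)}/(100G)$. Let $D'_y$ be the ball of half that radius. Then $\rho_y\le R/10$, and on $D_y$ the loss is within a factor 2 of $L_S(y)$.

Let $\theta_t\in D_y\setminus D'_y$, and let $u$ be the unit tangent vector at $\theta_t$ pointing towards $y$. The variable $\langle\xi_t,u\rangle$ has mean 0 and variance 1 and is bounded by $K$. Its positive part has mean at least $1/(2K)$, so it is at least $1/(4K)$ with probability at least $1/(4K^2)$. Independently, $L_{B_t}(\theta_t)\ge L_S(\theta_t)$ with probability at least $2^{-n}$. When both events occur, (1) and (2) give
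$$\|\theta_{t+1}-y\|^2\le\|\theta_t-y\|^2-(c\sqrt\alpha-C\alpha)\rho_y^2,$$
with $c,C$ depending only on $n,\kappa,K,G,R$. For small $\alpha_0$, the iterates therefore reach $D'_y$ from any point of $D_y$ with probability bounded below.

Let $O$ be the neighborhood of $z$ supplied by part (2). Given $y\in\Omega$, follow a path in $\Omega$ to choose points $y=y_0,\dots,y_N$ with $D'_{y_i}\subset D_{y_{i+1}}$. Take $y_N$ so close to $z$ that $D'_{y_N}\subset O$. Then $O$ is reached from $D_y$ with probability bounded below.

Finitely many balls $D_y$ cover the compact set $\{L_S\ge\epsilon\}$. So the probability that $L_S(\theta_t)\to0$ is bounded below over starting points in that set. By Lévy's zero–one law, the set is almost surely visited only finitely often. This holds for each $\epsilon>0$. □

### Proof of Lemma 2

*Proof.* The set of samples admitting a common zero is $\sigma$-compact, hence measurable. We use induction on $\dim M$. For almost every $x_1$, the function $g(\cdot,x_1)$ is not identically zero on any of the countably many components of $M$. Its zero set is then empty if $\dim M=0$. Otherwise it is a countable union of analytic submanifolds of lower dimension. Apply the induction hypothesis to each of these with $x_2,\dots,x_n$, and use Fubini's theorem. □

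### Proof of Theorem 3

*Proof.* For $j$ distinct units, the $j(d+2)+1$ functions
$$1,\qquad\tanh\ell_i,\qquad\tanh'\ell_i,\qquad x[l]\tanh'\ell_i\qquad(i\le j,\ l\le d)\tag{6}$$
are linearly independent [21]. To see this, restrict a relation to a generic line, and among the units involved pick one of largest absolute slope. Its complex poles nearest the real axis belong to no other unit involved. At such a pole, the double pole forces the real affine coefficient of $\tanh'$ to vanish. The simple pole then forces the coefficient of $\tanh$ to vanish.

(1): Put $j=\lfloor(\kappa+2)/(d+2)\rfloor+1$. Then
$$j(d+2)>\kappa+2,\qquad j(2d+3)<2(\kappa+d+4)\le n.$$
We apply Lemma 2 twice.

- Networks of width $j-1$ that differ from the teacher form an open set of dimension $(j-1)(d+2)+1<n$. Almost surely none of them interpolates.
- Tuples of $j$ distinct units, together with a unit vector of coefficients for (6), form a manifold of dimension $j(2d+3)<n$. Almost surely, for every such tuple, the functions (6) remain independent on the sample.

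Now let $z$ be spurious. It has $j$ distinct units with nonzero outer weights, since otherwise merging units would turn it into a network of width $j-1$. Its Jacobian with respect to the weights thus has rank at least $j(d+2)+1$. Passing to $\Theta$ lowers the rank by at most one, so $r(z)>\kappa+2$.

In particular, spurious interpolators lie locally in submanifolds of codimension at least two. With Assumption 1, this gives $\dim Z_S\le p-2$, so $\Omega$ is connected.

Next, extend the teacher by $H-k$ units with zero outer weights and small inner weights, so that all $H$ units are distinct. This gives a point $z_*$ over the open ball. Freeze the teacher's inner weights, all outer weights and $c_0$. These are $q=k(d+1)+H+1$ coordinates, and the resulting submanifold of codimension $q$ lies in $Z_*$.

The derivatives in the frozen coordinates are independent by (6). Since $n\ge q$, Lemma 2 shows that they are almost surely independent on the sample. Hence $z_*$ is regular of rank $q<\kappa+2$.

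Proposition 1(3) now gives $L_S(\theta_t)\to0$. Proposition 1(1) places every limit point in $Z_*$. By compactness, $L(\theta_t)\to0$.

(2): We use cancelling pairs, as in [22]. Extend the teacher by $h=\lfloor(H-k)/2\rfloor$ pairs $c\tanh\ell_i-c\tanh\ell_i$, with small $c\ne0$ and small distinct $\ell_i$. The derivatives at this point span at least $h(d+2)\ge n+1$ independent functions. So for almost every $x_1,\dots,x_{n+1}$, the map to the residuals at these $n+1$ inputs is a submersion there.

Some nearby point therefore has zero residual at $x_1,\dots,x_n$ and nonzero residual at $x_{n+1}$. It is spurious and has rank $n$, so it is regular. Apply Proposition 1(2) with $\kappa=\infty$ and $U$ disjoint from $Z_*$. □

### Proof of Lemma 4

*Proof.* In ambient coordinates, $dX=\mu(X)\,ds+\sigma(X)\,dW$, where
$$\mu(y)=-\nabla L_S(y)-\frac{2pL_S(y)}{\kappa R^2}\,y,\qquad \sigma(y)=2\sqrt{L_S(y)/\kappa}\;P_y .$$
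Both coefficients are Lipschitz and are $O(\sqrt{L_S})$.

Cut time at $t_j=\lfloor j^{3/2}\rfloor$. Block $j$ has $N_j\asymp j^{1/2}$ steps, with average step $\bar\alpha_j\asymp j^{-3a/2}$ and total $\beta_j=N_j\bar\alpha_j$. Put $\epsilon_j^2=\beta_j^2+\bar\alpha_j\log^2j$. Since $2/3<a\le1$,
$$\sum\epsilon_j^2<\infty,\qquad\sum\beta_j=\infty,\qquad N_j\sqrt{\bar\alpha_j}\to0 .\tag{7}$$
We take $t_*=t_J$ with $J$ large. In the first two steps below we condition on the past of block $j$ and drop the index. Let $\theta$ and $\theta'$ be the iterates at the two ends of the block, and put $\ell=L_S(\theta)$.

*Step 1: one block of SGD.* By (2) and (7), the displacement within the block is $o(1)\sqrt\ell$ deterministically as $j\to\infty$. Its second moment is $O(\beta\ell)$. Expanding the normalization in (1) gives
$$\theta_{t+1}-\theta_t=2\sqrt{\alpha_tL_{B_t}(\theta_t)/\kappa}\,P_{\theta_t}\xi_t+O(\alpha_t\sqrt\ell),$$
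$$\mathbb E_t\theta_{t+1}-\theta_t=\alpha_t\mu(\theta_t)+O(\alpha_t^{3/2}\sqrt\ell).$$

In the noise terms, replace $\theta_t$ by $\theta$ and $\alpha_t$ by $\bar\alpha$. The map $y\mapsto\sqrt{L_B(y)}P_y$ is Lipschitz, and $\alpha_t/\bar\alpha=1+O(1/j)$. So the error is a martingale sum with second moment $O(\beta^2+\beta/j^2)\ell=O(\epsilon_j^2\ell)$.

The frozen sum equals $\sigma(\theta)\sqrt{\bar\alpha}\sum_t\zeta_t$, where $\zeta_t=\sqrt{L_{B_t}(\theta)/\ell}\,\xi_t$. These vectors are i.i.d. and centered, with identity covariance and norm at most $\sqrt nK$. By [19, Theorem 1.1], the quadratic Wasserstein distance between $N^{-1/2}\sum\zeta_t$ and a standard Gaussian is at most $C(1+\log N)/\sqrt N$. The constant depends only on the dimension and the norm bound.

Use an optimal coupling, chosen measurably in $\theta$, and add an independent Brownian bridge. This yields a Brownian motion $W$ on $[0,\beta]$, independent of the past, with
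$$\theta'=\theta+\beta\mu(\theta)+\sigma(\theta)W_\beta+E,\qquad \mathbb E\|E\|^2\le C\epsilon_j^2\ell,\qquad\|\mathbb EE\|\le C\beta^{3/2}\sqrt\ell .\tag{8}$$
The last bound follows by summing the conditional means above.

*Step 2: feedback.* Start $\tilde X$ at $\theta_{t_J}$. Let $y$ be its value at the start of block $j$, and put
$$\delta=\theta-y,\qquad D_j=\|\delta\|^2/\ell .$$
Fix $\rho>0$ so small that $D_j\le\rho$ implies $\|\delta\|\le R$ and $\ell/4\le L_S(y)\le4\ell$. Let $\tau$ be the first $j$ with $D_j>\rho$.

On block $j$, let $\tilde X$ solve the equation of $X$ with $dW$ replaced by $dW+u_j\,ds$. Here $u_j=\Lambda\delta/\sqrt\ell$ for $j<\tau$, and $u_j=0$ afterwards. The constant $\Lambda$ is chosen below, and only constants written $C_\Lambda$ depend on it.

Let $j<\tau$. The usual estimates for Lipschitz equations show that the endpoint of $\tilde X$ is
$$y+\beta\mu(y)+\sigma(y)(W_\beta+\beta u_j)+E',$$
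where $E'$ obeys the bounds in (8) with a constant $C_\Lambda$. Let $\Gamma$ be the increment of $\delta$ over the block. Since $\langle\delta,P_y\delta\rangle\ge\|\delta\|^2/2$, subtracting from (8) gives
$$\langle\delta,\mathbb E\Gamma\rangle\le\Big(C-\frac{\Lambda}{2\sqrt\kappa}\Big)\beta\|\delta\|^2+C_\Lambda\epsilon_j^2\ell,\qquad \mathbb E\|\Gamma\|^2\le C\beta\|\delta\|^2+C_\Lambda\epsilon_j^2\ell .$$

Put $\omega=\ell/L_S(\theta')-1$. Taylor's formula and $\|\nabla L_S(\theta)\|\le C\sqrt\ell$ give $|\omega|\le1$, $|\mathbb E\omega|\le C\beta$ and $\mathbb E\omega^2\le C\beta$. Therefore
$$\ell\,\mathbb ED_{j+1}=\mathbb E\big[(1+\omega)\|\delta+\Gamma\|^2\big]\le(1+C\beta)\|\delta\|^2+2\langle\delta,\mathbb E\Gamma\rangle+3\,\mathbb E\|\Gamma\|^2 .$$
For a large fixed $\Lambda$ we obtain
$$\mathbb ED_{j+1}\le(1-\beta_j)D_j+C_\Lambda\epsilon_j^2\qquad(j<\tau).$$

*Step 3: all blocks.* The process
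$$D_{j\wedge\tau}+\sum_{J\le i<j\wedge\tau}\beta_iD_i+C_\Lambda\sum_{i\ge j}\epsilon_i^2$$
is a nonnegative supermartingale. Its initial value $h_J=C_\Lambda\sum_{i\ge J}\epsilon_i^2$ tends to zero as $J\to\infty$. Hence
$$\mathbb P(\tau<\infty)\le h_J/\rho,\qquad \mathbb E\sum_{j<\tau}\beta_jD_j\le h_J.$$
On $\{\tau=\infty\}$ the sequence $D_j$ converges, and its limit is zero because $\sum\beta_j=\infty$.

The oscillation of $\tilde X$ on block $j$ has fourth moment $O(\beta_j^2)$, which is summable. So it tends to zero almost surely, as does the oscillation of the iterates. This proves (2).

Given the past, Girsanov's theorem bounds by $\beta_j\|u_j\|^2/2$ the relative entropy of the $j$-th segment of $\tilde X$ with respect to that of $X$ from the same point. By the chain rule and convexity, the relative entropy of the whole path is at most $\Lambda^2h_J/2$. Pinsker's inequality proves (1). □

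### Proof of Proposition 5

*Proof.* We first estimate the probability of a small training loss. Let $U\subset\Theta\setminus Z_*$ be compact. By Assumption 2, near each $(\theta,x)$ with $\theta\in U$, some directional $x$-derivative of $e$ of order at most $m$ is bounded away from zero. Order zero is allowed here.

We use the sublevel set estimate [23]: if $|g^{(j)}|\ge c$ on an interval, with $j\ge1$, then $\{|g|\le u\}$ has length at most $C_j(u/c)^{1/j}$. Fubini's theorem and compactness give $\mathbb P_x(|e(\theta,x)|\le u)\le Cu^{1/m}$ uniformly on $U$. By independence,
$$\mathbb P_S\big(L_S(\theta)\le u\big)\le Cu^{n/(2m)}\le Cu^{1+\kappa/2}\qquad(\theta\in U,\ u\le1).\tag{9}$$

In particular, $L_S^{-1}$ is almost surely locally integrable off $Z_*$. Since $L_S\le C\operatorname{dist}(\cdot,Z_S)^2$, the set $Z_S\setminus Z_*$ contains no piece of a hypersurface. So the analytic set $Z_S$ has dimension at most $p-2$, and $\Omega$ is connected.

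By (3), $X$ is the Brownian motion of a weighted manifold. Up to a constant factor, its energy is
$$\mathcal E(\phi)=\int_\Omega\|\nabla\phi\|^2L_S^{-\kappa/2}\,d\theta .$$
For compact $A\subset\Omega$, let $\operatorname{cap}(A)$ be the infimum of $\mathcal E(\phi)$ over Lipschitz functions with compact support in $\Omega$ that equal 1 on $A$. We use three standard facts [24, 25].

- The process is recurrent if and only if one closed ball, and then every closed ball, has capacity zero.
- Otherwise it is transient, and it almost surely leaves every compact subset of $\Omega$ for good.
- In the transient case, the probability of hitting $A$ from $y$ is at most $\operatorname{cap}(A)\sup_A\mathcal G(y,\cdot)$. The Green function $\mathcal G(y,\cdot)$ is bounded outside each neighborhood of $y$.

(1): Let $\chi_\epsilon$ equal 1 where $L_S\le\epsilon^2$, equal 0 where $L_S\ge\epsilon$, and be affine in $\log L_S$ in between. Let $\phi$ be smooth with support $U\subset\Theta\setminus Z_*$. Since $\|\nabla L_S\|^2\le2G^2L_S$,
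$$\mathcal E(\phi\chi_\epsilon)\le C\int_{U\cap\{L_S\le\epsilon\}}L_S^{-\kappa/2}+\frac{C}{\log^2\epsilon}\int_{U\cap\{\epsilon^2\le L_S\le\epsilon\}}L_S^{-1-\kappa/2}.\tag{10}$$
Summing (9) over dyadic levels bounds the expectation of the right side by $C\epsilon+C/|\log\epsilon|$. By Fatou's lemma, for almost every sample
$$\liminf_{\epsilon\to0}\mathcal E(\phi\chi_\epsilon)=0 .\tag{11}$$
We impose (11) for countably many $\phi$, chosen so that the interiors of the sets $\{\phi=1\}$ cover $\Theta\setminus Z_*$.

Let $A$ be a compact subset of $A_\epsilon=\{\phi=1,\ 0<L_S\le\epsilon^2\}$. For small $\epsilon'$, the function $\phi(\chi_\epsilon-\chi_{\epsilon'})$ has compact support in $\Omega$ and equals 1 on $A$. By (11), $\operatorname{cap}(A)\le\mathcal E(\phi\chi_\epsilon)$.

Now let $X$ be transient and start it at $y\in\Omega$. Exhausting $A_\epsilon$ by compact sets gives, for small $\epsilon$,
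$$\mathbb P_y(X\text{ visits }A_\epsilon)\le C_y\,\mathcal E(\phi\chi_\epsilon).$$
By transience, all limit points lie in $Z_S$. A limit point in the interior of $\{\phi=1\}$ forces a visit to every $A_\epsilon$. By (11), this has probability zero.

(2): We use resolution of singularities in the form given in [12]. Over the zeros of $L$ there are finitely many analytic charts, injective off the zero set, in which $L$ and the Jacobian are monomials times nonvanishing factors. If their exponents are $2k_i$ and $h_i$, then $\lambda$ is the least ratio $(h_i+1)/(2k_i)$.

Restrict a minimizing chart to a small box around a generic point of the minimizing coordinate hyperplane. This gives an analytic map $\psi(u,v)$ on $[0,u_0]\times V$, injective for $u>0$, with
$$L\circ\psi\asymp u^{2k_1},\qquad|\det D\psi|\asymp u^{h_1},\qquad h_1+1=2k_1\lambda .$$

Expand $e(\psi(u,v),x)$ in powers of $u$. Every coefficient of order less than $k_1$ vanishes identically. Otherwise the first nonzero one would have positive mean square in $x$ for some $v$, contradicting $L\circ\psi\asymp u^{2k_1}$. Thus $L_S\circ\psi\le Cu^{2k_1}$. For $\kappa\ge2\lambda$ it follows that
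$$(L_S\circ\psi)^{-\kappa/2}\,|\det D\psi|\ge c\,u^{h_1-k_1\kappa}\ge c .$$

Choose a closed ball $A\subset\Omega$ in the image of the open box. Let $\phi$ be admissible for $\operatorname{cap}(A)$, extended by zero to $\Theta$. Then $\phi\circ\psi$ vanishes at $u=0$. It reaches 1 for all $v$ in a fixed set of positive measure. Since $\|\partial_u\psi\|$ is bounded, the Cauchy–Schwarz inequality gives
$$\mathcal E(\phi)\ge c\iint|\partial_u(\phi\circ\psi)|^2\,du\,dv\ge c'>0 .$$
So $\operatorname{cap}(A)>0$ and $X$ is transient.

(3): The polynomials of degree at most $m$ with unit mean square form a compact family. Applying the argument for (9) to this family gives, for all $\theta\notin Z_*$ and $u>0$,
$$\mathbb P_S\big(L_S(\theta)\le u\big)\le C\big(u/L(\theta)\big)^{1+\kappa/2}.$$
The right side is integrable over $\Theta$, because $1+\kappa/2<\lambda$. So (10) and (11) hold with $\phi\equiv1$. The functions $1-\chi_\epsilon$ then show that every closed ball in $\Omega$ has capacity zero. □

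### Proof of Theorem 6

*Proof.* Let $\kappa\le n/m-2$. If $X$ is transient, Proposition 5(1) places its limit points in $Z_*$ almost surely, from every starting point. By Lemma 4, the same holds for $(\theta_t)$ with probability at least $1-2\epsilon$ for every $\epsilon>0$. Hence $L(\theta_t)\to0$ almost surely.

If $X$ is recurrent, its limit set is almost surely $\overline\Omega=\Theta$. By the same argument, so is that of $(\theta_t)$. In that case $L_S(\theta_t)$ does not tend to zero.

This dichotomy proves (1). Parts (2) and (3) follow from the corresponding parts of Proposition 5.

(4): For $m=1$, zero is a regular value of the map $(\theta,x_1,\dots,x_n)\mapsto(e(\theta,x_i))_{i\le n}$ on $(\Theta\setminus Z_*)\times\mathbb R^{nd}$. By parametric transversality, for almost every sample all spurious interpolators have rank $n$. They are therefore regular, and $n<\kappa+2$. Apply Proposition 1(2) with $U$ disjoint from $Z_*$. □

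### Proof of Corollary 7

*Proof.* The network has degree at most $m$ in $x$, so Assumption 2 holds. The dimension condition in Assumption 1 was checked in Section 3, and taking odd powers of the coordinates preserves dimension.

If $\{L\le C\epsilon^2\}$ has volume at least $c\epsilon^q$ for all small $\epsilon$, then $2\lambda\le q$ by the definition of $\lambda$.

(1): Freeze the biases and all incoming weights of the teacher's units, with zero weights from the other units, as in [14]. This fixes $q=\sum_lk_l(H_{l-1}+1)$ coordinates. The network then equals the teacher whatever the remaining weights are. An $\epsilon$-neighborhood of this set has volume at least $c\epsilon^q$, and $L\le C\epsilon^2$ on it. So $2\lambda\le q$.

(2): Move the $s$ nonzero coordinates of the teacher by at most $\epsilon$, and the others by at most $\epsilon^{1/N}$. Every weight changes by $O(\epsilon)$. So $2\lambda\le s+(p-s)/N\le s+1$.

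In both cases $2\lambda\le n/m-2=\kappa$, and Theorem 6(2) applies. □
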